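# The price of an unknown mean in error variance estimation for Gaussian nonparametric regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Differenced estimators aim to estimate the error variance without fitting the mean. The extent to which any estimator can do so is studied for fixed-design regression with normal errors, a variance in a known compact subinterval of $(0,\infty)$, and an arbitrary star-shaped class of means. Efficient estimation of the variance is shown to be possible if and only if there are residuals that are consistent and nearly orthogonal to the true mean. Let $p$ be the minimax total squared error for the mean at the smallest admissible variance, in units of that variance. Up to a lower-order correction, no variance estimator has more than $n-p$ degrees of freedom. If $p\to\infty$ and $p=o(n)$, the minimax relative mean square error exceeds $2/n$ by an amount asymptotically between $2p/n^2$ and $p^2/(4n^2)$, and both constants are attained. Whenever efficiency is possible and the excess is of larger order than $n^{-2}$, the excess is identified, with constant one, as the risk of a known-variance problem.

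*Keywords:* Degrees of freedom; Differenced estimator; Efficiency bound; Error estimation; Hermite expansion; Second-order minimaxity

## 1. Introduction

Suppose that we observe

$$y_i=m(x_i)+\epsilon_i\quad(i=1,\dots,n),\tag{1}$$

where the $x_i$ are fixed points of an arbitrary space and the $\epsilon_i$ are independent $N(0,\sigma^2)$. In vector form, $Y=\theta+\epsilon$ with $\theta=(m(x_1),\dots,m(x_n))^{\mathrm T}$. With access to the errors one could use the ideal estimator $S=n^{-1}\sum\epsilon_i^2$, whose mean square error (MSE) is $2\sigma^4/n$. The basic question of error variance estimation is how much of this accuracy is lost because $m$ is unknown.

In a linear model of dimension $p$ the answer is classical: $n$ is replaced by $n-p$. In nonparametric models it has been sought one smoothness class at a time, along two lines.

Residual-based estimators fit $m$ first. Buckley et al. (1988) found the minimax quadratic form under a roughness bound. For means with $\alpha$ derivatives, Hall and Marron (1990) obtained a second-order term of order $n^{-8\alpha/(4\alpha+1)}$. Meyer and Woodroofe (2000) studied degrees of freedom for shape-restricted fits, and Golubev and Krymova (2017) bounded the distance between adaptive spectral estimators and $S$.

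Differenced estimators remove the trend by local contrasts (Rice, 1984; Gasser et al., 1986; Hall et al., 1990; Dette et al., 1998). Tong and Wang (2005) and Tong et al. (2013) reached the efficiency bound in this way, with no explicit fit of $m$.

Wang and Yu (2017) argued that the two lines do not really differ. They read the common differenced estimators as kernel smoothers, and proposed that a good estimator should rest on accurate estimates of the individual errors, with a diverging difference order and orthogonality conditions against bias. Their argument concerns particular quadratic forms on a grid, and it raises three general questions. Must every efficient estimator estimate the mean? Which requirements on the estimated errors are necessary and sufficient? How does the difficulty of estimating $m$ translate into MSE for $\sigma^2$?

We answer these questions for all estimators, all fixed designs and all star-shaped classes. Assume throughout that

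$$\theta\in K,\qquad 1\le\sigma^2\le B,\qquad sK\subset K\ \text{ for }0\le s\le1,\tag{2}$$

where $K=K_n\subset\mathbb R^n$ is nonempty and $B>1$ is fixed. The lower limit 1 is a choice of units. Condition (2) covers every convex class, after a translation, as well as sparse, piecewise smooth and low-rank means. We write $t=\sigma^2$ and define

$$R=\inf_{\hat\sigma^2}\ \sup_{\theta\in K,\,1\le t\le B}\mathrm E_{\theta,t}\Big(\frac{\hat\sigma^2}{t}-1\Big)^2,\qquad \mathcal E=n^2\Big(R-\frac2n\Big),\qquad p=\inf_{\hat\theta}\sup_{\theta\in K}\mathrm E_{\theta,1}|\hat\theta-\theta|^2 .$$

A sequence of estimators is *efficient* if its maximum relative MSE is $\{2+o(1)\}/n$. For a linear model, $p$ is the dimension. Two of our conclusions are

$$R\ge\frac{2}{n-p+C\{1+\min(p,n-p)\}^{2/3}}\tag{3}$$

and, when $p\to\infty$ and $p=o(n)$,

$$\{2-o(1)\}\,p\ \le\ \mathcal E\ \le\ \{1/4+o(1)\}\,p^2,\tag{4}$$

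with both constants sharp.

The closest general result that we know is due to Klaassen (1987). For independent and identically distributed observations, he showed that asymptotically linear estimation is equivalent to consistent, nearly unbiased estimation of the influence function. Our Theorem 4 is a quantitative counterpart for a single vector $Y$, where the sample cannot be split into identically distributed parts. Dalalyan et al. (2006) linked second-order risk to nonparametric estimation in a shift model over Sobolev balls. Shen (2026) obtained the worst-case rate $n^{-1}+k^2n^{-2}$, up to logarithms, for the noise level when the signal has a known law whose support has log covering number at most $k$. The upper bound in (4) has the same shape, but it needs no signal law, involves only the minimax risk of the mean, and has the exact constant. We know of no earlier lower bound such as (3) that holds for each class separately.

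Section 2 extracts residuals from an arbitrary variance estimator. Section 3 gives (3) and the exact second-order term, Section 4 characterizes efficiency, and Section 5 gives (4). Section 6 discusses limitations. The proofs are in the Appendices.

As to notation, $|\cdot|$ is the Euclidean norm, and $Z,Z'$ are independent $N(0,I_n)$ vectors that are independent of the data. Positive constants $c,C$ may change between occurrences and depend only on $B$. For a statistic $T$ and $r\ge0$, put $A_rT(y)=\mathrm E\,T(y+\sqrt r\,Z')$.

## 2. The residuals implied by a variance estimator

The ideal estimator determines the errors, because $\epsilon=(n/2)\nabla_YS$. An arbitrary estimator need not be differentiable, so we smooth it first. Its *implied residuals* are

$$\hat\epsilon_r=\frac n2\,\nabla A_r\hat\sigma^2(Y)\qquad(r>0),\tag{5}$$

and its implied fit is $Y-\hat\epsilon_r$. For a quadratic form $Y^{\mathrm T}WY$ with $W$ symmetric, $\hat\epsilon_r=nWY$ for every $r$.

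**Theorem 1.** *Let $\theta\in\mathbb R^n$ and $t,r>0$, and let $\hat\sigma^2$ have a finite second moment at $(\theta,t+r)$. Then*

$$\frac{\mathrm E_{\theta,t}|\hat\epsilon_r-\epsilon|^2}{t}\le\kappa\,\frac{n^2\,\mathrm E_{\theta,t+r}(\hat\sigma^2-S)^2}{(t+r)^2},\qquad\kappa=\frac14\max_{j\ge1}\,j\Big(\frac t{t+r}\Big)^{j-2}.$$

*If $r\le t\le2r$, then $\kappa=1/2$.*

**Corollary 1.** *Assume (1) and (2), let $\hat\sigma^2$ be efficient, and fix $0<w<(B-1)/2$. Then the fit $\hat\theta=Y-w^{-1}\int_w^{2w}\hat\epsilon_r\,\mathrm dr$ satisfies $n^{-1}\mathrm E_{\theta,t}|\hat\theta-\theta|^2\to0$, uniformly over $\theta\in K$ and $1\le t\le B-2w$.*

Every efficient estimator therefore contains a consistent smoother. One consequence is that the difference order must diverge even when squares are replaced by arbitrary functions.

**Corollary 2.** *Assume (1) and (2) with $(1,\dots,1)^{\mathrm T}\in K$. For fixed $k$, no estimator of the form $\sum_{i=1}^{n-k}g_{n,i}(y_i,\dots,y_{i+k})$ is efficient.*

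**Remark 1.** The optimal sequence of order $k$ of Hall et al. (1990) has autocorrelation $-1/(2k)$ at lags $1,\dots,k$. Away from the boundary, and up to the factor $n/(n-k)$, its implied residual is $y_i-(2k)^{-1}\sum_{0<|j|\le k}y_{i+j}$. This is the first error estimator of Wang and Yu (2017). The variance $\sigma^2/(2k)$ of its estimation error accounts exactly for the familiar inflation factor $1+1/(2k)$.

## 3. The optimal mean square error

Suppose for a moment that $\sigma^2=1$ is known and that we wish to predict the realized error sum of squares. The minimax risk of this problem is

$$V=\inf_T\sup_{\theta\in K}\mathrm E_{\theta,1}\{T(Y)-|\epsilon|^2\}^2 .$$

The choice $T=n$ gives $V\le2n$. Theorem 1 gives, for every $n$,

$$V\ge2p.\tag{6}$$

Equality holds for a linear model, as is seen by adding $p$ to the residual sum of squares.

### 3.1. A lower bound based on degrees of freedom

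**Theorem 2.** *Assume (1) and (2). For every $n$ and every $0\le d\le V/2$,*

$$R\ge\frac2{n-d+C\{1+\min(d,n-d)\}^{2/3}}.$$

*In particular (3) holds, and*

$$\mathcal E\ge V-C(1+V)^{2/3}.\tag{7}$$

Thus the $n-p$ rule survives as a lower bound in every star-shaped model. If $p/n\to\rho$, the asymptotic minimax efficiency relative to $S$ is at most $1-\rho$, and linear models attain this value.

### 3.2. The exact second-order term

The bound (7) can be attained, although $V$ is defined with the variance known.

**Theorem 3.** *Assume (1) and (2). If $v\ge V$, $v\to\infty$ and $v=o(n)$, then $\mathcal E\le\{1+o(1)\}v$. Consequently, if $V\to\infty$ and $V=o(n)$, then*

$$R=\frac2n+\{1+o(1)\}\frac V{n^2}.$$

The difficulty is that a statistic built for one variance carries no guarantee at another, since normal laws on $\mathbb R^n$ become nearly singular once their variances differ by much more than $n^{-1/2}$. The proof first adds a large amount of artificial noise, which makes all admissible variances look alike, and then halves the added noise repeatedly while refining the estimate. Two averaging steps remove the remaining loss in the constant.

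**Remark 2.** We have $|Y|^2-T=|\theta|^2+2\theta^{\mathrm T}\epsilon-(T-|\epsilon|^2)$. So $V$ is also the minimax mean square remainder, after the linear term, in estimating $|\theta|^2$. Theorem 3 therefore ties error variance estimation to quadratic functional estimation (Donoho and Nussbaum, 1990; Cai and Low, 2005) at the level of constants.

## 4. Necessary and sufficient requirements for efficiency

Least squares residuals in a linear model of small dimension are close to the errors and orthogonal to the true mean. We measure how nearly both properties can be achieved on $K$ by

$$Q=\inf_{\hat\epsilon}\sup_{\theta\in K}\mathrm E_{\theta,1}\big\{|\hat\epsilon-\epsilon|^2+(\theta^{\mathrm T}\hat\epsilon)^2\big\}.$$

**Theorem 4.** *Assume (1) and (2). For every $n$,*

$$Q/40\le V\le4Q.$$

*An efficient estimator of $\sigma^2$ exists if and only if there are residuals $\hat\epsilon(Y)$ such that, at $\sigma^2=1$ and uniformly over $K$,*

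$$\text{(R1)}\quad\mathrm E\,\frac1n\sum_{i=1}^n(\hat\epsilon_i-\epsilon_i)^2\to0,\qquad\qquad\text{(R2)}\quad\mathrm E\Big\{\frac1{\sqrt n}\sum_{i=1}^nm(x_i)\hat\epsilon_i\Big\}^2\to0 .$$

Both inequalities come from explicit formulas, given in Appendix D. Together with Theorem 3, they show that $\mathcal E$ has the exact order $Q$ whenever $Q\to\infty$ and $Q=o(n)$.

**Remark 3.** Let $D$ be the matrix of the differences in Remark 1 on an equidistant design, and take $\hat\epsilon=D^{\mathrm T}DY$. On a Hölder ball of exponent $\alpha\le1$ we have $|D\theta|^2=O\{n(k/n)^{2\alpha}\}$. Then (R1) holds if $k\to\infty$ and $k/n\to0$, and (R2) holds if $(k/n)^{2\alpha}=o(n^{-1/2})$. These conditions are compatible when $\alpha>1/4$, which is the known smoothness threshold (Wang et al., 2008).

## 5. Determining the range of the second-order term

The value of $p$ is known for many classes. For bounded convex classes it is determined up to constants by local entropy (Neykov, 2023). The next theorem gives the best possible bounds on $\mathcal E$ in terms of $p$.

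**Theorem 5.** *Assume (1) and (2).*

*(a) If $p\ge1$, then $2p\le V\le p^2/4+Cp^{7/4}$.*

*(b) If $p\to\infty$ and $p=o(n)$, then (4) holds.*

*(c) Let $L\to\infty$ be integers with $L=o(n)$. A linear model of dimension $L$ has $p=L$ and $\mathcal E\sim2p$. The ball $\{|\theta|^2\le L\}$ has $p\sim L$ and $\mathcal E\sim p^2/4$.*

*In the upper bounds of (a) and (b), $p$ may be replaced by any larger number that satisfies the stated conditions.*

Part (b) includes classes on which root-$n$ estimation is impossible. Theorems 2–5 also show that efficiency is always possible if $p=o(\sqrt n)$ and never possible unless $p=o(n)$. By (c), neither condition can be improved. Between them, (R2) decides.

The upper constant is also attained by a standard model for outliers.

**Corollary 3.** *Let $K$ consist of the vectors with at most $k$ nonzero entries, where $1\le k=n^{o(1)}$. Under (1) and (2),*

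$$R=\frac2n+\{1+o(1)\}\frac{k^2\log^2n}{n^2}.$$

Comminges et al. (2021) obtained first-order rates for this model. Every quadratic form of unit trace has unbounded bias on it, so general estimators are needed.

## 6. Discussion

Under (1) and (2), differencing can spare us the computation of a fit, but it cannot be efficient where no consistent fit exists. Consistency alone is not enough, and the missing requirement is exactly (R2).

The lower bounds remain valid for any family of error laws that contains the normal laws. The upper bounds and Theorem 1 use normality in an essential way, and we make no claim for other laws. The estimators in Theorems 3 and 5 depend on $K$ and $B$ and are built from minimax rules or least favourable priors. They establish what is attainable, but we do not claim that they are easy to compute. Finally, Theorem 3 does not cover classes with $V$ of order $n$, for which we obtain only bounds.

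## Appendix A. Preliminaries and proof of Theorem 1

Write $\|\cdot\|_q$ for the $L^q$ norm, taken under $N(0,I_n)$ for functions on $\mathbb R^n$. Put

$$P_sf(z)=\mathrm Ef\big(sz+\sqrt{1-s^2}\,Z'\big),\qquad\mathcal Lf=z^{\mathrm T}\nabla f-\Delta f.$$

We use the following standard facts (Janson, 1997). If $f\in L^2$ has orthogonal Hermite components $f_{[j]}$, then $P_sf(z)$ is smooth in $(s,z)$ for $0\le s<1$, and

$$P_sf=\sum_j s^jf_{[j]},\qquad\|\nabla P_sf\|_2^2=\sum_j js^{2j}\|f_{[j]}\|_2^2,\qquad\mathcal LP_sf=s\,\partial_sP_sf=\sum_j js^jf_{[j]}.\tag{A.1}$$

Also $P_sP_{s'}=P_{ss'}$. Nelson's (1973) inequality states that $\|P_sf\|_{q'}\le\|f\|_q$ if $1<q\le q'$ and $s^2\le(q-1)/(q'-1)$.

Three elementary facts will recur. First, with $\epsilon'=\epsilon+\sqrt rZ'$ and $\theta$ fixed,

$$A_rT(Y)-nr-|\epsilon|^2=\mathrm E\{T(\theta+\epsilon')-|\epsilon'|^2\mid\epsilon\}.\tag{A.2}$$

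Second, say that $T$ *has risk at most $v$* if $\mathrm E_{\theta,1}(T-|\epsilon|^2)^2\le v$ on $K$. Put $T_\tau(y)=\tau T(y/\sqrt\tau)$. Since $K$ is star-shaped,

$$\mathrm E_{\theta,\tau}(T_\tau-|\epsilon|^2)^2\le\tau^2v\qquad(\theta\in K,\ \tau\ge1).\tag{A.3}$$

Third, the score for $t$ at fixed $\theta$ is $n(S-t)/(2t^2)$. The bias $b(t)=\mathrm E_{\theta,t}(\hat\sigma^2-S)$ therefore satisfies $b'(t)=n\,\mathrm E\{(\hat\sigma^2-S)(S-t)\}/(2t^2)$. Hence, for a square integrable estimator,

$$\mathrm E_{\theta,t}\Big(\frac{\hat\sigma^2}t-1\Big)^2=\frac2n+\frac{\mathrm E_{\theta,t}(\hat\sigma^2-S)^2}{t^2}+\frac4n\,b'(t).\tag{A.4}$$

*Proof of Theorem 1.* Let $\tau=t+r$, $s^2=t/\tau$ and $f(z)=n\hat\sigma^2(\theta+\sqrt\tau z)-\tau|z|^2$. Then

$$nA_r\hat\sigma^2(\theta+\sqrt t\,z)=t|z|^2+nr+P_sf(z).$$

Differentiating gives $\hat\epsilon_r-\epsilon=\nabla P_sf(\epsilon/\sqrt t)/(2\sqrt t)$. By (A.1),

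$$\frac{\mathrm E|\hat\epsilon_r-\epsilon|^2}t=\frac1{4\tau^2}\sum_{j\ge1}js^{2j-4}\|f_{[j]}\|_2^2\le\frac{\kappa\|f\|_2^2}{\tau^2}.$$

For $1/2\le s^2\le2/3$, the coefficient $js^{2j-4}$ is at most 2 at $j=1$, equals 2 at $j=2$, and is nonincreasing afterwards. So $\kappa=1/2$. ∎

To obtain (6), take $t=r=1$ and $n\hat\sigma^2=T_2$, where $T$ has risk at most $v$. Theorem 1 and (A.3) give $p\le v/2$.

*Proof of Corollary 1.* Efficiency gives $|b|\le Cn^{-1/2}$ on $[1,B]$ for large $n$. Integrating (A.4) over $[t+w,t+2w]$ yields, uniformly,

$$\int_w^{2w}\frac{\mathrm E_{\theta,t+r}(\hat\sigma^2-S)^2}{(t+r)^2}\,\mathrm dr=o(1/n).$$

Since $\kappa$ is bounded on this range, Theorem 1 and Jensen's inequality give $\mathrm E|\hat\theta-\theta|^2=o(n)$. ∎

*Proof of Corollary 2.* An increment of such an estimator in the $i$th coordinate depends only on the $y_j$ with $|j-i|\le k$. The same is then true of $\hat\theta_i$ in Corollary 1. The constant means 0 and 1 cannot be distinguished with vanishing error from $2k+1$ normal observations. So the sum of the two risks of $\hat\theta_i$ is bounded below by a positive number depending only on $k$. This contradicts Corollary 1. ∎

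## Appendix B. Proof of Theorem 2

We need a standard form of the minimax theorem.

**Lemma 1.** *$R$ and $V$ are the suprema of the corresponding minimax risks over finite subsets of $K$. If $v<V$, some finitely supported prior on $K$ has Bayes risk at least $v$ for predicting $|\epsilon|^2$ at $t=1$.*

*Proof.* For each $\theta$, the set of $T\in L^2$ whose risk at $\theta$ is at most $v$ is convex, and it is closed by Fatou's lemma. For $\theta=0$ it is also bounded, and hence weakly compact. If $v<V$, these sets have empty intersection, so the same holds for some finite $K_0\subset K$ containing 0. The vectors in $\mathbb R^{K_0}$ that dominate a risk vector form a convex set disjoint from $(-\infty,v]^{K_0}$. A separating hyperplane gives the prior. For $R$, apply the compactness argument to estimators with values in $[1,B]$, which is no restriction. ∎

By continuity we may assume that $2d<V$ or $d=0$. Choose a finitely supported prior with Bayes risk at least $2d$. Under this prior and variance $t$, let $V(t)=\mathrm E\,\mathrm{var}(|\epsilon|^2\mid Y)$. By (A.2) and Jensen's inequality, a predictor for variance $t\ge1$ yields one for variance 1 with no larger Bayes risk. Hence $V(t)\ge V(1)\ge2d$.

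The score for $t$ in the marginal law of $Y$ is $\mathrm E(|\epsilon|^2-nt\mid Y)/(2t^2)$. Its Fisher information $I(t)$ therefore satisfies

$$2t^2I(t)=n-\frac{V(t)}{2t^2}\le n-\frac d{t^2}.$$

Adding independent noise cannot increase information, so also $I(t)\le I(1)\le(n-d)/2$. The two bounds together give

$$2t^2I(t)\le n-d+(t^2-1)\min(d,n-d).$$

We now use the van Trees argument (Gill and Levit, 1995). For $w\le\min(1,B-1)$, let $\lambda(t)=(2/w)\sin^2\{\pi(t-1)/w\}$ on $[1,1+w]$. Let $f_t$ be the marginal density of $Y$. For a bounded estimator, integration by parts gives $\iint(\hat\sigma^2-t)\,\partial_t(\lambda f_t)\,\mathrm dt\,\mathrm dy=1$. By the Cauchy–Schwarz inequality,

$$1\le\int\lambda\,\mathrm E_t\Big(\frac{\hat\sigma^2}t-1\Big)^2\mathrm dt\ \cdot\int t^2\Big(\lambda I+\frac{\lambda'^2}\lambda\Big)\mathrm dt.\tag{B.1}$$

Since $\int\lambda'^2/\lambda=4\pi^2/w^2$, we obtain

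$$2/R\le n-d+3w\min(d,n-d)+32\pi^2/w^2.$$

Take $w=\min(1,B-1)\{1+\min(d,n-d)\}^{-1/3}$. The choice $d=p$ is allowed by (6) and gives (3). The choice $d=V/2$ gives (7), because $1/(n-x)\ge(n+x)/n^2$ for $x<n$. ∎

## Appendix C. Proof of Theorem 3

Put $h=n^{-1/2}$ and $J=[1/2,B+3]$. The first lemma converts a predictor of $S$ into an estimator of $\sigma^2$.

**Lemma 2.** *Let $\hat S$ be bounded, let $0<w\le1$, and put $\hat\sigma^2=w^{-1}\int_w^{2w}(A_r\hat S-r)\,\mathrm dr$. Then*

$$\mathrm E_{\theta,t}\Big(\frac{\hat\sigma^2}t-1\Big)^2\le\frac2n+\frac1{wt^2}\int_{t+w}^{t+2w}\mathrm E_{\theta,\tau}(\hat S-S)^2\,\mathrm d\tau+\frac8{nw}\sup_{t+w\le\tau\le t+2w}\mathrm E_{\theta,\tau}|\hat S-S|.$$

*Proof.* Use (A.4), and bound its middle term by (A.2) and Jensen's inequality. With $\beta(\tau)=\mathrm E_{\theta,\tau}(\hat S-S)$, we have $b(t)=w^{-1}\int_{t+w}^{t+2w}\beta$. Thus $b'(t)=\{\beta(t+2w)-\beta(t+w)\}/w$. ∎

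The second lemma supplies a pilot that does not know the variance.

**Lemma 3.** *There is $\eta_0>0$, depending only on $B$, with the following property. If $T$ has risk at most $v$ and $1\le v\le\eta_0^2n$, then some statistic $\tilde S$ with values in $J$ satisfies*

$$\mathrm E_{\theta,t}|\tilde S-S|^4\le Cv^2/n^4\qquad(\theta\in K,\ 1\le t\le B+2).$$

*Proof.* Put $\eta=(v/n)^{1/2}$ and $r_j=18(B+3)2^j$. Since $n\ge\eta_0^{-2}$, we may assume that $n$ is large.

*Step 1: a single level of added noise.* For $a\in J$ and $r\ge r_0$, let

$$G_{a,r}=n^{-1}A_rT_{a+r}(Y)-r.$$

Suppose that $t\in J$ and $|t-a|\le rh$. By (A.2), $G_{a,r}-S=P_sf(\epsilon/\sqrt t)$, where

$$s^2=\frac t{t+r}\le\frac1{18},\qquad nf(z)=T_{a+r}(\theta+\sqrt{t+r}\,z)-(t+r)|z|^2.$$

Write $(t+r)/(a+r)=1+x$, so that $|x|\le h$. The likelihood ratio of $N(0,(t+r)I_n)$ to $N(0,(a+r)I_n)$ has fourth moment $\{(1+x)^3(1-3x)\}^{-n/2}\le C$ under the latter law. Hölder's inequality and (A.3) give $\|f\|_{3/2}\le Cr\eta h$.

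Now factor $P_s=P_{1/3}P_{3\sqrt2s}P_{1/\sqrt2}$. The rightmost factor is a contraction from $L^{3/2}$ to $L^2$. The middle factor has norm $3\sqrt2s$ on centred functions in $L^2$. The leftmost is a contraction from $L^2$ to $L^{10}$. Hence

$$G_{a,r}-S=\beta+\xi,\qquad|\beta|\le Cr\eta h,\qquad\|\xi\|_{10}\le C\sqrt r\,\eta h,\tag{C.1}$$

where $\beta$ is nonrandom. Choose $\eta_0$ so small that $|\beta|\le rh/16$.

*Step 2: successive refinement.* Let $j^*$ be the first $j\ge0$ with $r_jh\ge4(B+3)$. Let $\Gamma_j$ be the grid in $J$ that starts at $1/2$ and has spacing $r_jh/2$. Set $\tilde S_{j^*}=1$. For $j=j^*,\dots,0$, let $a_j$ be a point of $\Gamma_j$ nearest to $\tilde S_j$, and let $\tilde S_{j-1}$ be the projection of $G_{a_j,r_j}$ on $J\cap[a_j-r_jh,a_j+r_jh]$. The pilot is $\tilde S=\tilde S_{-1}$.

Fix $t\in J$ and work on the event $\Omega_t=\{S\in J,\ |S-t|\le h\}$. Let $M_j$ be the maximum of $|G_{a,r_j}-S|$ over the at most five points $a\in\Gamma_j$ with $|a-t|\le r_jh$. By (C.1),

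$$\Pr(M_j>r_jh/8)\le C\eta^{10}r_j^{-5},\qquad\mathrm EM_0^4\le C(\eta h)^4.$$

Call level $j$ *accurate* if $|\tilde S_j-S|\le r_jh/4$. Level $j^*$ is accurate. At an accurate level we have $|a_j-S|\le3r_jh/4$ and $|a_j-t|\le r_jh$, so $|\tilde S_{j-1}-S|\le M_j$. In particular, level $j-1$ is then accurate if $M_j\le r_jh/8$. Moreover $|\tilde S_{i-1}-\tilde S_i|\le3r_ih/2$ always, so accuracy of level $j$ implies $|\tilde S-S|\le4r_jh$.

Considering the largest $j\ge1$, if any, with $M_j>r_jh/8$, we obtain

$$\mathrm E_{\theta,t}\big(|\tilde S-S|^4;\Omega_t\big)\le\mathrm EM_0^4+C\sum_j(r_jh)^4\eta^{10}r_j^{-5}\le C(\eta h)^4.\tag{C.2}$$

*Step 3: removing the restriction on $S$.* Let $t\in[1,B+2]$. Cover $\{S\in J\}$ by the events $\Omega_\tau$, with $\tau$ in an $h$-spaced grid of $J$. Put $\ell(x)=x-1-\log x$. On $\Omega_\tau$, the likelihood ratio of variance $t$ to variance $\tau$ is

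$$\exp\big[n\{\ell(S/\tau)-\ell(S/t)\}/2\big]\le C\exp\{-cn(t-\tau)^2\}.$$

These bounds have a bounded sum over the grid. Apply (C.2) at each $\tau$ and add. The event $S\notin J$ contributes at most $Ce^{-cn}$. Since $(\eta h)^4=v^2/n^4\ge n^{-4}$, the lemma follows. ∎

*Proof of Theorem 3.* After replacing $v$ by $v+1$, we may choose $T$ with risk at most $v$. Let $\tilde S$ be the pilot, and put

$$H=\min(v,n/v)^{1/8},\qquad\delta=H\sqrt v/n,\qquad w=v^{-1/4}.$$

Then $H\to\infty$, $H\le n^{1/16}$, and eventually $w\ge n^{-1/4}$.

Let $g(z)\propto\exp\{-n(e^z-1-z)/2\}$ be the density of $\log(\chi_n^2/n)$. Let $g_H$ be $g$ conditioned on $|z|\le Hh$, an event whose probability tends to one. Let $U_u$ be the projection of $T_{e^u}(Y)/n$ on $[\tilde S-\delta,\tilde S+\delta]$, and define

$$\hat S=\int U_u\,g_H(\log\tilde S-u)\,\mathrm du.$$

We apply Lemma 2 to $\hat S$. All estimates below are uniform over $\theta\in K$ and $t\in[1,B]$.

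Since $|\hat S-S|\le|\tilde S-S|+\delta$, the last term of Lemma 2 is at most $C\delta/(nw)\le Cv^{7/8}/n^2$. Let $\bar{\mathrm E}$ be the average of $\mathrm E_{\theta,\tau}$ over $\tau\in[t+w,t+2w]$. It remains to show that

$$\bar{\mathrm E}(\hat S-S)^2\le\{1+o(1)\}\,t^2v/n^2.\tag{C.3}$$

Put $X=\log S$. For $i=1,2$, let $I_i$ be the interval $[\log(t+w),\log(t+2w)]$ extended by $in^{-1/3}$ at both ends. By Lemma 3, the event $|\tilde S-S|>\delta$ contributes at most

$$4\delta^{-2}\,\bar{\mathrm E}|\tilde S-S|^4\le Cv/(H^2n^2)$$

to (C.3). The event $\{|\tilde S-S|\le\delta,\ X\notin I_1\}$ contributes at most $C\delta^2\exp(-cn^{1/3})$. Both are $o(v/n^2)$.

On the remaining event, projection does not increase the distance to $S$, and $|\log\tilde S-X|\le2\delta\le Hh$. On $|z|\le2Hh$ we have $|(\log g)'(z)|\le CnHh$, and $nHh\delta=H^2(v/n)^{1/2}\to0$. Jensen's inequality therefore gives

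$$(\hat S-S)^2\le\{1+o(1)\}\int_{I_2}(T_{e^u}/n-S)^2\,g(X-u)\,\mathrm du.$$

Under $\bar{\mathrm E}$, the density of $X$ is $w^{-1}\int_{t+w}^{t+2w}g(x-\log\tau)\,\mathrm d\tau\le(t+2w)/w$. Under variance $e^u$ it is $g(x-u)$. The law of $\epsilon$ given $X$ does not depend on the variance. For large $n$ we have $I_2\subset[0,\infty)$, so (A.3) yields, for $u\in I_2$,

$$\bar{\mathrm E}\{(T_{e^u}/n-S)^2g(X-u)\}\le\frac{t+2w}w\,\mathrm E_{\theta,e^u}(T_{e^u}/n-S)^2\le\frac{t+2w}w\,\frac{e^{2u}v}{n^2}.$$

The interval $I_2$ has length $\{1+o(1)\}w/t$, and $e^{2u}=\{1+o(1)\}t^2$ on it. This proves (C.3), and hence $\mathcal E\le\{1+o(1)\}v$. The second assertion follows from (7). ∎

## Appendix D. Proof of Theorem 4

*From residuals to a predictor.* Take $t=1$, and let $\hat\epsilon(\cdot)$ have maximum risk $q$ in the problem defining $Q$. We split the data by adding and subtracting noise, a device familiar from selective inference (Rasines and Young, 2023):

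$$Y_\pm=(Y\pm Z')/\sqrt2=\theta'+Z_\pm.$$

Here $\theta'=\theta/\sqrt2\in K$, and $Z_+,Z_-$ are independent $N(0,I_n)$. Define

$$T(Y)=n+2\,\mathrm E\{Y_-^{\mathrm T}\hat\epsilon(Y_+)\mid Y\}.$$

Since $2Z_-^{\mathrm T}Z_+=|\epsilon|^2-|Z'|^2$,

$$T-|\epsilon|^2=2\,\mathrm E\big[\theta'^{\mathrm T}\hat\epsilon(Y_+)+Z_-^{\mathrm T}\{\hat\epsilon(Y_+)-Z_+\}\,\big|\,Y\big].$$

The two summands are orthogonal, because $Z_-$ is centred and independent of $Y_+$. Their second moments add to at most $q$. Hence $V\le4Q$.

*From a predictor to residuals.* Let $T$ have risk at most $v$. Put $F_s=P_s(T-n)$ and $b=1/\sqrt2$, and define

$$\hat\epsilon(Y)=2\int_0^b\nabla F_s(Y)\,\frac{\mathrm ds}s.$$

The integral converges because $F_0$ is constant. Let $\xi_\theta(z)=T(\theta+z)-|z|^2$ and $f_s=P_s\xi_{s\theta}$. Then $\|\xi_{s\theta}\|_2^2\le v$ for $\theta\in K$, and

$$F_s(\theta+z)=s^2(|z|^2-n)+f_s(z).\tag{D.1}$$

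For $s\le b$ and $j\ge1$, we have $js^{2j-2}\le1$ and $js^{j-1}\le3/2$. By (A.1),

$$\|f_s\|_2\le\sqrt v,\qquad\|\nabla f_s\|_2\le s\sqrt v,\qquad\|\mathcal Lf_s\|_2\le\tfrac32s\sqrt v.$$

From (D.1), $\hat\epsilon-\epsilon=2\int_0^b\nabla f_s(\epsilon)\,\mathrm ds/s$. Minkowski's inequality gives $\mathrm E|\hat\epsilon-\epsilon|^2\le2v$.

Next, evaluate the identity $s\,\partial_sF_s=\mathcal LF_s$ at $\theta+z$. By (D.1) it reads

$$s\,\partial_sF_s(\theta+z)=\theta^{\mathrm T}\nabla F_s(\theta+z)+2s^2(|z|^2-n)+\mathcal Lf_s(z).$$

Multiply by $2/s$ and integrate over $[0,b]$. The terms in $|z|^2-n$ cancel, leaving

$$\theta^{\mathrm T}\hat\epsilon=2\{f_b(\epsilon)-f_0(\epsilon)\}-2\int_0^b\mathcal Lf_s(\epsilon)\,\frac{\mathrm ds}s.$$

Thus $\mathrm E(\theta^{\mathrm T}\hat\epsilon)^2\le(4+3b)^2v<38v$, and $Q\le40V$.

*Efficiency.* If an efficient estimator exists, then (7) forces $V=o(n)$. Conversely, if $V=o(n)$, then (7) and Theorem 3 with $v=V+\sqrt n$ give $\mathcal E=o(n)$. Finally, $V=o(n)$ is equivalent to $Q=o(n)$, which is the existence of residuals satisfying (R1) and (R2). ∎

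## Appendix E. Proof of Theorem 5

The lower bounds in (a) and (b) follow from (6) and (7). For the upper bounds, Lemma 1 lets us work on a finite $K_0\subset K$, provided that the bounds do not depend on $K_0$. We use $p$ only as an upper bound for the minimax risk of the mean.

The estimators are based on the conditional log-likelihood of $Y$ given a noisier copy $Y'=Y+\sqrt rZ'$, where $0<r\le1$. Let $q_{\theta,t}(y\mid y')$ be the conditional density of $Y$ given $Y'$. Let $q_{\Pi,t}$ be the same density when $\theta$ is drawn from a prior $\Pi$. With $\epsilon'=\epsilon+\sqrt rZ'$,

$$-2\log q_{\theta,t}(Y\mid Y')=n\log\frac{2\pi tr}{t+r}+\frac{|\epsilon|^2}t+|Z'|^2-\frac{|\epsilon'|^2}{t+r}.$$

Put $a(t)=\log\{t/(t+r)\}$. Averaging over $Z'$ gives

$$n^{-1}\mathrm E(-2\log q_{\theta,t}\mid Y)-\log(2\pi er)=a(t)+a'(t)(S-t).\tag{E.1}$$

**Lemma 4.** *For each $t\ge1$ there is a prior $\Pi_t$ on $K_0$ such that, for every $\theta\in K_0$, the variable $\Lambda=2\log(q_{\theta,t}/q_{\Pi_t,t})(Y\mid Y')$ satisfies*

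$$0\le\mathrm E_{\theta,t}\Lambda\le(1+2r)pr/t,\qquad\mathrm{var}_{\theta,t}\,\Lambda\le24p/r.$$

*Proof.* For a prior $\Pi$, let $\hat\theta_\tau$ be the posterior mean at variance $\tau$, and put $\rho_\tau(\theta)=\mathrm E_{\theta,\tau}|\hat\theta_\tau-\theta|^2/\tau$. Define

$$\bar\rho_\Pi(\theta)=\frac1r\int_t^{t+r}\rho_\tau(\theta)\,\mathrm d\tau+r\{\rho_t(\theta)+\rho_{t+r}(\theta)\},\qquad\beta(\Pi)=\int\bar\rho_\Pi\,\mathrm d\Pi.$$

Since $K/\sqrt\tau\subset K$ for $\tau\ge1$, we have $\beta(\Pi)\le(1+2r)p$.

Let $\Pi=\Pi_t$ maximize the continuous function $\beta$, and put $\Pi'=(1-\alpha)\Pi+\alpha\delta_\theta$. Posterior means minimize Bayes risk, so

$$\beta(\Pi)\ge\beta(\Pi')\ge(1-\alpha)\beta(\Pi)+\alpha\bar\rho_{\Pi'}(\theta).$$

Thus $\bar\rho_{\Pi'}(\theta)\le\beta(\Pi)$. Letting $\alpha\to0$, bounded convergence gives $\bar\rho_\Pi(\theta)\le(1+2r)p$ for all $\theta\in K_0$.

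Let $\phi_\tau$ be the $N(\theta,\tau I_n)$ density, let $f_\tau$ be the marginal density under $\Pi$, and put $\psi_\tau=2\log(\phi_\tau/f_\tau)$. Then

$$\Lambda=\psi_t(Y)-\psi_{t+r}(Y'),\qquad\nabla\psi_\tau=2(\theta-\hat\theta_\tau)/\tau.$$

Both densities solve the heat equation. Integration by parts gives the mismatched estimation identity of Verdú (2010),

$$\frac{\mathrm d}{\mathrm d\tau}\int\phi_\tau\psi_\tau=-\frac14\int\phi_\tau|\nabla\psi_\tau|^2=-\frac{\rho_\tau(\theta)}\tau.$$

Thus $\mathrm E\Lambda=\int_t^{t+r}\rho_\tau(\theta)\,\mathrm d\tau/\tau$, which proves the first claim. The Gaussian Poincaré inequality gives $\mathrm{var}_{\theta,\tau}\,\psi_\tau\le\tau\,\mathrm E|\nabla\psi_\tau|^2=4\rho_\tau(\theta)$. Hence $\mathrm{var}\,\Lambda\le8(\rho_t+\rho_{t+r})\le24p/r$. ∎

Put $\bar p=(1+r)(1+2r)p$.

*Part (a).* Take $t=1$. By (E.1), a known affine function of the statistic $\mathrm E(-2\log q_{\Pi_1,1}\mid Y)$ equals

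$$|\epsilon|^2+\frac{1+r}r\,\mathrm E(\Lambda\mid Y)-\frac{\bar p}2.$$

As a predictor of $|\epsilon|^2$, it has an error whose mean lies in $[-\bar p/2,\bar p/2]$ and whose variance is at most $96p/r^3$. Take $r=p^{-1/4}$.

*Part (b).* Along the indices with $p\le n^{1/4}$, the claim follows from (a) and Theorem 3. Suppose that $p>n^{1/4}$, and fix $r$. In this part, constants may also depend on $r$.

Let $\Gamma$ be a grid of spacing $n^{-3}$ in $[1,B+2]$, and let $q$ be the average of the densities $q_{\Pi_\tau,\tau}$ over $\tau\in\Gamma$. For $t\in\Gamma$ and $\theta\in K_0$, put $\Lambda^*=2\log(q_{\theta,t}/q)(Y\mid Y')$. As in coding arguments (Barron and Cover, 1991),

$$\Lambda^*\le\Lambda+C\log n,\qquad\mathrm E_{\theta,t}\exp(-\Lambda^*/2)=1.$$

The second relation bounds the second moment of the negative part of $\Lambda^*$. By Lemma 4, the distance from $\Lambda^*$ to $[0,(1+2r)pr/t]$ therefore has $L^2$ norm $O(\sqrt p+\log n)=o(p)$. By convexity, the same holds for $\mathrm E(\Lambda^*\mid Y)$. Now (E.1) shows that the statistic $M=n^{-1}\mathrm E(-2\log q\mid Y)-\log(2\pi er)$ satisfies

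$$M=a(t)+a'(t)(S-t+D_0+D_1),\qquad0\le D_0\le t\bar p/n,\qquad\|D_1\|_2=o(p/n).$$

Project $M$ on $a(J)$, apply $a^{-1}$, and call the result $S^*$. As a function of $x=S-t+D_0+D_1$, it is Lipschitz and equals $t+x+O(x^2)$, uniformly in $t$ and $x$. Consequently

$$S^*=S+D_0+O\{|D_1|+(S-t)^2+D_0^2\},$$

and the remainder has $L^2$ norm $o(p/n)$. Put $\hat S=\{1-\bar p/(2n)\}S^*$. Up to a remainder of the same order, $\hat S-S$ equals $D_0-t\bar p/(2n)$. Hence

$$\mathrm E_{\theta,t}(\hat S-S)^2\le\frac{t^2\bar p^2}{4n^2}+o\Big(\frac{p^2}{n^2}\Big).$$

Since $\hat S$ is bounded, the left side has derivative $O(\sqrt n)$ in $t$, so the bound extends from $\Gamma$ to $[1,B+2]$. Lemma 2 with $w=r$, followed by Lemma 1, gives

$$\mathcal E\le(1+2r)^2\bar p^2/4+o(p^2).$$

Let $n\to\infty$ and then $r\to0$.

*Part (c).* In the linear model, the usual unbiased estimator has relative MSE $2/(n-L)$, which matches the lower bound.

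For the ball, the fit $\hat\theta=0$ shows that $p\le L$. We hide Gaussian noise in the mean, in the spirit of Wang et al. (2008). Put $\alpha=(1-n^{-1/4})L/n$ and $w=L^{-1/2}$. A draw $\theta\sim N(0,\alpha I_n)$ lies in the ball except with probability $e^{-c\sqrt n}$. With error variance $\tau-\alpha$, it makes $Y$ exactly $N(0,\tau I_n)$.

Let $\hat\sigma^2\in[1,B]$ have maximum relative MSE $R'$, and let $\tau\in[1+\alpha,1+\alpha+w]$. Averaging its squared errors for the two targets $\tau$ and $\tau-\alpha$ gives

$$\mathrm E_{0,\tau}(\hat\sigma^2+\alpha/2-\tau)^2+\alpha^2/4\le\tau^2R'+Ce^{-c\sqrt n}.$$

Divide by $\tau^2$, and apply (B.1) to $\hat\sigma^2+\alpha/2$ on the shifted interval, with $2\tau^2I(\tau)=n$. This yields

$$R\ge\frac2{n+CL}+\frac{\alpha^2}{4(1+\alpha+w)^2}-Ce^{-c\sqrt n}.$$

Hence $\mathcal E\ge\{1/4-o(1)\}L^2$. The upper bound in (b) now forces $p\sim L$ and $\mathcal E\sim p^2/4$. ∎

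*Proof of Corollary 3.* Soft thresholding at $\sqrt{2\log n}$ has risk at most $1+2\log n$ in each coordinate and at most $1/n$ in a null coordinate (Donoho and Johnstone, 1994). So $p\le k(1+2\log n)+1$, and Theorem 5(b) gives the upper bound.

For the lower bound, fix $0<\gamma<1$, and put $M=\lfloor n/k\rfloor$ and $\mu^2=2(1-\gamma)\log M$. In each of $k$ disjoint blocks of length $M$, place one entry $\mu$ independently and uniformly at random. Under $\theta=0$, the likelihood ratio of a block is the mean $\bar W$ of $M$ independent copies of $W=\exp(\mu Z_1-\mu^2/2)$, and $\mathrm EW^{1+\gamma}=M^{\gamma-\gamma^3}$. The inequality of von Bahr and Esseen (1965) gives

$$\mathrm E|\bar W-1|^{1+\gamma}\le2M^{-\gamma}\,\mathrm E|W-1|^{1+\gamma}\le CM^{-\gamma^3}.$$

The total variation distance between the mixture and $N(0,I_n)$ is therefore at most $CkM^{-\gamma^3/2}\to0$.

Let $T$ have risk at most $v$. Then $|Y|^2-T$ estimates 0 under $\theta=0$ and $k\mu^2$ under the mixture, with root MSE at most $\sqrt v+2\sqrt k\mu$ in both cases. Since $x^2+(x-k\mu^2)^2\ge k^2\mu^4/2$ for all $x$, it follows that

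$$\sqrt v+2\sqrt k\mu\ge\{1-o(1)\}k\mu^2/2.$$

Thus $\sqrt V\ge\{1-\gamma-o(1)\}k\log n$. Let $\gamma\to0$ and apply (7). ∎
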